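# Randomly Stopped Gauss–Seidel Steps in the Alternating Split Bregman Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The alternating split Bregman algorithm minimizes $g(u)+\Phi(Du)$ and solves a coupled problem for $u$ in every iteration. We replace this solve by minimizations over single, randomly chosen blocks of $u$, whose number is geometrically distributed with mean $\tau$. Let $\Phi$ be convex and let $g$ be a least squares term plus a convex function that is separable over $m$ blocks. Assume that a Karush–Kuhn–Tucker pair exists and that the block problems are solvable. We prove that for $\tau>2(m-1)$ and every penalty parameter, the dual iterates almost surely converge weakly to a solution. So do the primal iterates if the quadratic parts of the block problems are strongly convex, even when the minimizer is not unique. The bound on $\tau$ is sharp for every $m\ge2$. Mean square convergence of the residual can fail for each $\tau\le 2(m-1)$, and in infinite dimensions the iterates can be almost surely unbounded for $m-1<\tau<2(m-1)$. For total variation denoising we obtain a red-black method that converges almost surely for every penalty and uses one sweep per iteration on average.

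**Keywords** alternating split Bregman algorithm · multi-block ADMM · Gauss–Seidel method · randomized coordinate descent · image denoising

## 1 Introduction

Variational models for restoring an image often take the form

$$
(P)\qquad \min_{u\in H_1}\{g(u)+\Phi(Du)\}
$$

with convex functions $g,\Phi$ and a linear operator $D$. For a parameter $\gamma>0$, the *alternating split Bregman algorithm* of Goldstein and Osher (2009) reads

$$
u^{k+1}\in\operatorname*{argmin}_u F_k(u),\qquad F_k(u):=\gamma g(u)+\tfrac12\|b^k+Du-d^k\|^2, \tag{1}
$$

$$
d^{k+1}=\operatorname{prox}_{\gamma\Phi}(b^k+Du^{k+1}), \tag{2}
$$

$$
b^{k+1}=b^k+Du^{k+1}-d^{k+1}. \tag{3}
$$

It is an instance of the alternating direction method of multipliers (ADMM). Setzer (2011) derived its convergence in finite dimensions from its equivalence to Douglas–Rachford splitting. His Theorem 5 and Corollary 1 show, under regularity conditions, that $(u^k)$ converges if the limit of the problems (1), or $(P)$ itself, has a unique solution. Hilbert space versions are due to Moradifam and Nachman (2011).

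These results require (1) to be solved exactly. Summable errors are also admissible (Eckstein and Bertsekas 1992). In practice, however, one performs only a few *Gauss–Seidel steps*, as Goldstein and Osher already did. The resulting method is a multi-block ADMM, which can diverge (Chen et al 2016). An example of Xu and Wang (2026) shows that one cyclic sweep can fail even if $u$ has just two blocks and $g$ is a strongly convex quadratic.

Several remedies are known. Cyclic sweeps converge if enough blocks are strongly convex and the penalty $1/\gamma$ is small, see (Tao and Yuan 2016). Symmetric sweeps work for every penalty but rely on quadratic structure (Li et al 2016; Bredies and Sun 2017). For general convex problems one can add a correction step (He et al 2012).

Closest to our work are *randomized methods*. For randomly permuted sweeps, the expected iterates converge for linear systems (Sun et al 2020) and quadratic problems (Chen et al 2019). Hong et al (2020) choose at random between block steps and multiplier steps, and use an error bound together with a small or diminishing multiplier step. Gao et al (2019) treat general convex problems, but update the multiplier after every block step, with a step length scaled by the fraction of blocks updated.

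In the first part of this paper we keep (2) and (3) unchanged. We replace (1) by exact minimizations over blocks drawn uniformly from $m$ blocks, and stop after each of them with probability $1/\tau$. For $g$ of the form (4) below, we show that the convergence theory of the exact method survives whenever

$$
\tau>2(m-1).
$$

Thus two sweeps on average suffice, independently of $g$, $\Phi$, $D$ and $\gamma$, without strong convexity of $g$ and without any accuracy test. The case $m=\tau=1$ contains Setzer's convergence results. Moreover, his uniqueness hypothesis can be replaced by a condition on the individual blocks. For pixelwise steps it is enough that no column of $D$ vanishes. We also show that $2(m-1)$ cannot be lowered. In the second part we apply the results to image restoration.

The proof uses known ingredients: the one-step estimate for randomized coordinate descent (Nesterov 2012; Lu and Xiao 2015), inner loops of geometric length as in variance reduction (Lei and Jordan 2017), and a Lyapunov function containing the augmented Lagrangian, cf. (Gao et al 2019; Hong et al 2020). The new point is that geometric stopping makes the last inner iterate satisfy, in expectation, the variational inequality of an exact proximal step. The remaining error can be absorbed precisely when $\tau>2(m-1)$.

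## 2 The randomized alternating split Bregman method

Let $H_1=X_1\times\dots\times X_m$ and $H_2$ be real separable Hilbert spaces, let $D:H_1\to H_2$ be bounded and linear, and let

$$
g(u)=\tfrac12\|Ku-f\|^2+\sum_{i=1}^m g_i(u_i). \tag{4}
$$

Here $K$ is a bounded linear operator into a Hilbert space, possibly zero, and $g_1,\dots,g_m,\Phi$ are proper, convex and lower semicontinuous. For $m=1$ this is no restriction on $g$. Taking for $\Phi$ the indicator function of a point gives the general linearly constrained multi-block problem. The dual of $(P)$ is

$$
(D)\qquad -\min_{b\in H_2}\{g^*(-D^*b)+\Phi^*(b)\}.
$$

We assume throughout:

**(A1)** There is a Karush–Kuhn–Tucker (KKT) pair $(\hat u,\hat b)$, that is, $-D^*\hat b\in\gamma\partial g(\hat u)$ and $\hat b\in\gamma\partial\Phi(D\hat u)$.

Let $p^*$ be the value of $(P)$ and put

$$
L(u,d,b):=\gamma g(u)+\gamma\Phi(d)+\langle b,Du-d\rangle .
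$$

The KKT pairs form a product $\mathcal U\times\mathcal B$, where $\mathcal U$ is the solution set of $(P)$ and

$$
\mathcal B=\{b:\ L(u,d,b)\ge\gamma p^*\text{ for all }u,d\}=\{b:\ b/\gamma\text{ solves }(D)\}.
$$

For a positive semidefinite operator $M$ we write $\|u\|_M^2:=\langle Mu,u\rangle$. Let $A:=\gamma K^*K+D^*D$, and let $B$ be the block diagonal part of $A$. The triangle and Cauchy–Schwarz inequalities give $\|u\|_A^2\le m\|u\|_B^2$. We call $B$ *coercive* if $\|u\|_B\ge c\|u\|$ for some $c>0$ and all $u$.

### 2.1 The algorithm

Fix $\tau\ge1$. All random choices below are independent.

**Algorithm I (Randomized Alternating Split Bregman)**

Initialization: $u^0\in\operatorname{dom}g$ and $d^0,b^0\in H_2$. For $k=0,1,\dots$ set $w:=u^k$ and proceed as follows.

1. Draw $i$ uniformly from $\{1,\dots,m\}$. Replace $w_i$ by a minimizer of $F_k$ over the $i$-th block, keeping the other blocks of $w$ fixed.
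2. With probability $1-1/\tau$ return to step 1.
3. Set $u^{k+1}:=w$ and compute $d^{k+1},b^{k+1}$ by (2) and (3).

Our second standing assumption only says that this is well defined.

**(A2)** The block problems have minimizers, and ties are broken by a deterministic rule depending only on the past.

This is automatic if $B$ is coercive. We write $\mathbb E_k$ for the expectation conditional on the random choices of the first $k$ iterations, and set

$$
q:=\frac{m-1}{\tau},\qquad S:=\frac{mB-A}{\tau}\succeq0,\qquad r^k:=Du^k-d^k .
$$

The condition $\tau>2(m-1)$ means $q<\frac12$.

### 2.2 The inner iteration

Fix a KKT pair $(\hat u,\hat b)$ and define

$$
x^k:=u^k-\hat u,\qquad y^k:=d^k-D\hat u,\qquad z^k:=b^k-\hat b,
$$

$$
G(u):=\gamma g(u)-\gamma g(\hat u)+\langle\hat b,D(u-\hat u)\rangle .
$$

By (A1) and (4) we have $G(u)\ge\frac\gamma2\|K(u-\hat u)\|^2$. Furthermore,

$$
F_k(u)-F_k(\hat u)=G(u)+\langle z^k-y^k,D(u-\hat u)\rangle+\tfrac12\|D(u-\hat u)\|^2, \tag{5}
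$$

so $F_k$ is bounded below. Put

$$
h_k(u):=F_k(u)-F_k(\hat u)+\tfrac12\|u-\hat u\|_A^2 .
$$

An exact solution of (1) satisfies $h_k(u^{k+1})\le0$. The next lemma replaces this inequality. Let $\delta^k\in H_1$ be the vector whose $i$-th block is the change that the first inner step of iteration $k$ would make if block $i$ were drawn.

**Lemma 1** *For every $\tau\ge1$ and $k\ge0$,*

$$
\mathbb E_k\Big[h_k(u^{k+1})+qF_k(u^{k+1})+\tfrac12\|x^{k+1}\|_S^2\Big]\le qF_k(u^k)+\tfrac12\|x^k\|_S^2, \tag{6}
$$

$$
\mathbb E_k\big[F_k(u^k)-F_k(u^{k+1})\big]\ge\tfrac1{2m}\|\delta^k\|_B^2. \tag{7}
$$

**Proof:** We condition on the first $k$ iterations and drop the index of $F_k$ and $h_k$.

1\. Write $F=\Gamma+Q$, where $\Gamma(u):=\gamma\sum_i g_i(u_i)$ and $Q$ is quadratic with Hessian $A$. Then

$$
h(w)=\Gamma(w)-\Gamma(\hat u)+\langle\nabla Q(w),w-\hat u\rangle .
$$

At an inner iterate $w$, collect the $m$ possible block changes in a vector $\delta$. The optimality conditions of the block problems say that

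$$
-\nabla Q(w)-B\delta\in\partial\Gamma(w+\delta). \tag{8}
$$

Let $w^+$ be the next inner iterate and let $\psi(u):=F(u)-F(\hat u)+\frac12\|u-\hat u\|_B^2$. Summing over the $m$ choices gives

$$
m\big(\mathbb E\psi(w^+)-\psi(w)\big)=\Gamma(w+\delta)-\Gamma(w)+\langle\nabla Q(w),\delta\rangle+\langle B\delta,w+\delta-\hat u\rangle .
$$

By (8),

$$
\Gamma(w+\delta)+\langle\nabla Q(w)+B\delta,w+\delta-\hat u\rangle\le\Gamma(\hat u).
$$

Hence $m(\mathbb E\psi(w^+)-\psi(w))\le-h(w)$. In terms of

$$
\chi:=m\psi-h=(m-1)\big(F-F(\hat u)\big)+\tfrac\tau2\|\cdot-\hat u\|_S^2,
$$

this reads

$$
\mathbb Eh(w^+)\le\chi(w)-\mathbb E\chi(w^+). \tag{9}
$$

2\. Let $w^0=u^k,w^1,\dots$ be the inner iterates, continued indefinitely. Then $u^{k+1}=w^T$, where $T$ is independent of this sequence and $\mathbb P(T=t)=\sigma(1-\sigma)^{t-1}$ for $t\ge1$, with $\sigma:=1/\tau$. Put $c_t:=\mathbb E\chi(w^t)$. From (9) and summation by parts,

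$$
\sum_{t=1}^n(1-\sigma)^{t-1}\big(\mathbb Eh(w^t)+\sigma c_t\big)\le c_0-(1-\sigma)^nc_n. \tag{10}
$$

The functions $h$ and $\chi$ are bounded below. Letting $n\to\infty$ therefore yields

$$
\tau\,\mathbb Eh(w^T)+\mathbb E\chi(w^T)\le\chi(w^0).
$$

Division by $\tau$ gives (6).

3\. By (8), the first inner step decreases $F$ by at least $\frac1{2m}\|\delta^k\|_B^2$ on average. Later steps do not increase $F$. This proves (7). ∎

### 2.3 The outer iteration

Define

$$
\ell_k:=L(u^k,d^k,\hat b)-\gamma p^*\ge0,\qquad \Lambda_k:=\ell_k+\langle z^k,r^k\rangle+\tfrac12\|r^k\|^2,
$$

$$
W_k:=\|z^k\|^2+\|y^k\|^2+\|x^k\|_S^2,\qquad V_k:=\tfrac12W_k+q\Lambda_k .
$$

Since $\Lambda_k\ge-\frac12\|z^k\|^2$, we have

$$
V_k\ge\tfrac{1-q}2\,W_k. \tag{11}
$$

**Proposition 1** *We have $\mathbb EV_1<\infty$. If $b^k\in\gamma\partial\Phi(d^k)$, which holds for all $k\ge1$, then*

$$
\mathbb E_k\Big[V_{k+1}+\ell_{k+1}+\tfrac\gamma2\|Kx^{k+1}\|^2+\big(\tfrac12-q\big)\|r^{k+1}\|^2\Big]\le V_k. \tag{12}
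$$

**Proof:** 1. By (2) and (3), $b^{k+1}\in\gamma\partial\Phi(d^{k+1})$. The subgradient inequality at $d^{k+1}$ gives

$$
\ell_{k+1}\le G(u^{k+1})+\langle z^{k+1},y^{k+1}\rangle. \tag{13}
$$

Given the first $k$ iterations, $G(u^{k+1})$ and $Du^{k+1}$ are bounded, by (5) and $F_k(u^{k+1})\le F_k(u^k)$. Hence so are $Kx^{k+1}$, $d^{k+1}$, $b^{k+1}$, $\ell_{k+1}$ and $\Lambda_{k+1}$. By (6), $\mathbb E_k\|x^{k+1}\|_S^2$ is finite. Thus all conditional expectations below are finite, and $\mathbb EV_1<\infty$.

2\. By (5),

$$
h_k(u^{k+1})=G(u^{k+1})+\tfrac\gamma2\|Kx^{k+1}\|^2+\langle z^k-y^k+Dx^{k+1},Dx^{k+1}\rangle .
$$

Since $z^k+Dx^{k+1}=z^{k+1}+y^{k+1}$, twice the last inner product equals

$$
\|z^{k+1}+y^{k+1}\|^2-\|z^k\|^2-\|y^k\|^2+\|Du^{k+1}-d^k\|^2 .
$$

We have $Du^{k+1}-d^k=(b^{k+1}-b^k)+(d^{k+1}-d^k)$ and $b^{k+1}-b^k=r^{k+1}$. Monotonicity of $\partial\Phi$ therefore gives $\|Du^{k+1}-d^k\|\ge\|r^{k+1}\|$. With (13) we obtain

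$$
\begin{aligned}
h_k(u^{k+1})\ge{}&\ell_{k+1}+\tfrac\gamma2\|Kx^{k+1}\|^2+\tfrac12\|r^{k+1}\|^2\\
&+\tfrac12\big(\|z^{k+1}\|^2+\|y^{k+1}\|^2-\|z^k\|^2-\|y^k\|^2\big).
\end{aligned} \tag{14}
$$

3\. Let $\mathcal L(u,d,b):=L(u,d,b)+\frac12\|Du-d\|^2-\gamma p^*$, so that $\Lambda_k=\mathcal L(u^k,d^k,b^k)$. The function $\mathcal L(\cdot,d^k,b^k)$ differs from $F_k$ by a constant. Step (2) does not increase $\mathcal L$, and step (3) increases it by $\|r^{k+1}\|^2$. Therefore

$$
F_k(u^k)-F_k(u^{k+1})\le\Lambda_k-\Lambda_{k+1}+\|r^{k+1}\|^2. \tag{15}
$$

Inserting (14) and (15) into (6) proves (12). ∎

### 2.4 Convergence

**Theorem 1** *Assume (A1), (A2) and $\tau>2(m-1)$. For every $\gamma>0$ and all starting values $u^0\in\operatorname{dom}g$, $d^0,b^0\in H_2$, Algorithm I has the following properties.*

*i) For every solution $\hat u$ of $(P)$,*

$$
\sup_k\mathbb E\big(\|b^k\|^2+\|d^k\|^2+\|u^k\|_B^2\big)<\infty,\qquad 
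\sum_k\mathbb E\big(\|Du^k-d^k\|^2+\|K(u^k-\hat u)\|^2\big)<\infty .
$$

*ii) Almost surely, $Du^k-d^k\to0$ and $g(u^k)+\Phi(d^k)\to p^*$, and every weak cluster point of $(u^k)$ solves $(P)$.*

*iii) Almost surely, $(b^k)$ converges weakly to a random element $\bar b$ such that $\bar b/\gamma$ solves $(D)$.*

**Proof:** 1. Since $q<\frac12$, (11) and (12) show that $(V_k)_{k\ge1}$ is a nonnegative supermartingale and that

$$
\sum_{k\ge1}\mathbb E\big(\ell_k+\|Kx^k\|^2+\|r^k\|^2\big)<\infty. \tag{16}
$$

Together with (11) and the identity

$$
m\|x^k\|_B^2=\tau\|x^k\|_S^2+\gamma\|Kx^k\|^2+\|y^k+r^k\|^2,
$$

this proves i). Moreover, almost surely $V_k$ converges, the sequences $b^k$, $d^k$, $\|u^k\|_B$ are bounded, and $\ell_k$, $Kx^k$, $r^k$ tend to zero. Hence

$$
\gamma\big(g(u^k)+\Phi(d^k)-p^*\big)=\ell_k-\langle\hat b,r^k\rangle\to0 .
$$

Weak lower semicontinuity of $g$ and $\Phi$ completes the proof of ii).

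2\. By step 1, $\Lambda_k\to0$, so $W_k=W_k(\hat u,\hat b)$ converges almost surely for each fixed KKT pair. The functions $\sqrt{W_k}$ are Lipschitz in $(\hat u,\hat b)$, uniformly in $k$. Using a countable dense subset of $\mathcal U\times\mathcal B$, as in (Combettes and Pesquet 2015), we conclude that almost surely

$$
\lim_kW_k(\hat u,\hat b)\quad\text{exists for all }(\hat u,\hat b)\in\mathcal U\times\mathcal B. \tag{17}
$$

3\. By (7) and (15),

$$
\frac1{2m}\sum_{k=1}^n\mathbb E\|\delta^k\|_B^2\le\mathbb E\Lambda_1+\tfrac12\mathbb E\|z^{n+1}\|^2+\sum_{k=1}^n\mathbb E\|r^{k+1}\|^2 .
$$

The right-hand side is bounded in $n$. Thus $\|\delta^k\|_B\to0$ almost surely, and hence $D\delta^k\to0$. From now on we fix a realization with all the almost sure properties obtained so far.

4\. Put $v^k:=u^k+\delta^k$. Then $\|v^k\|_B$ is bounded and $Dv^k-d^k\to0$. Condition (8) yields

$$
-D^*b^k-D^*(Dv^k-d^k)-(B-A)\delta^k\in\gamma\partial g(v^k).
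$$

Fix $u\in\operatorname{dom}g$ and $d\in\operatorname{dom}\Phi$. We have $\langle Dv^k-d^k,D(u-v^k)\rangle\to0$ and

$$
|\langle(B-A)\delta^k,u-v^k\rangle|\le(1+m)\|\delta^k\|_B\|u-v^k\|_B\to0 .
$$

The subgradient inequalities at $v^k$ and $d^k$ therefore give

$$
\begin{aligned}
L(u,d,b^k)&\ge L(v^k,d^k,b^k)+o(1)\\
&=L(v^k,d^k,\hat b)+\langle z^k,Dv^k-d^k\rangle+o(1)\ \ge\ \gamma p^*+o(1).
\end{aligned}
$$

So every weak cluster point of $(b^k)$ lies in $\mathcal B$. Let $\bar b,\bar b'$ be two of them. By (17), $W_k(\hat u,\bar b)-W_k(\hat u,\bar b')$ converges, and hence so does $\langle b^k,\bar b-\bar b'\rangle$. Passing to the two subsequences gives $\|\bar b-\bar b'\|^2=0$. This proves iii). ∎

For the primal variable we use either coercivity of $B$ or the regularity condition

$$
0\in\operatorname{int}(\operatorname{dom}g^*+D^*\operatorname{dom}\Phi^*), \tag{18}
$$

which is a standing assumption in (Setzer 2011).

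**Theorem 2** *In addition to the assumptions of Theorem 1, let $B$ be coercive or let (18) hold. Then, almost surely, $(u^k)$ is bounded, $(d^k)$ converges weakly to some $\bar d$, and $(u^k)$ converges weakly to a solution of $(P)$ whenever one of the following conditions holds:*

*a) $B$ is injective, in particular if $B$ is coercive;*

*b) the function $u\mapsto\gamma g(u)+\frac12\|\bar b+Du-\bar d\|^2$ has a unique minimizer;*

*c) $(P)$ has a unique solution.*

**Proof:** We keep the realization fixed in the preceding proof.

1\. If $B$ is coercive, boundedness is already known. Under (18), every $v$ in some ball around $0$ has the form $v=v'+D^*c$ with $g^*(v')<\infty$. Then

$$
\langle v,u^k\rangle\le g(u^k)+g^*(v')+\langle c,Du^k\rangle .
$$

The right-hand side is bounded above, because $G(u^k)\le\ell_k\to0$ and $(Du^k)$ is bounded. By the uniform boundedness principle, $(u^k)$ is bounded.

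2\. Let $\bar u,\bar u'$ be weak cluster points and put $e:=\bar u-\bar u'$. Both lie in $\mathcal U$, and $Ke=0$ since $Kx^k\to0$. By (17), the sequence $\langle d^k,De\rangle+\langle Su^k,e\rangle$ converges. Passing to the two subsequences and using $r^k\to0$, we get $\|De\|^2+\|e\|_S^2=0$. Consequently $(d^k)$ converges weakly to $\bar d:=D\bar u$, and

$$
m\|e\|_B^2=\tau\|e\|_S^2+\|e\|_A^2=0 .
$$

This gives $e=0$ in case a). Every weak cluster point $\bar u$ satisfies $D\bar u=\bar d$ and $-D^*\bar b\in\gamma\partial g(\bar u)$, so it minimizes the function in b). Hence $e=0$ in case b) as well. Case c) follows from Theorem 1 ii). ∎

**Remark 1** For $m=\tau=1$, Algorithm I is the deterministic method (1)–(3). Cases b) and c) then contain Theorem 5 and Corollary 1 of (Setzer 2011). For $m\ge2$, condition a) is much weaker than injectivity of $A$. If the blocks are single coordinates, it holds as soon as no column of $D$ is zero.

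The usual $O(1/n)$ rate for averages is preserved, too.

**Corollary 1** *Under the assumptions of Theorem 1, let $b^0\in\gamma\partial\Phi(d^0)$. Then $\tilde u^n:=\frac1n\sum_{k=1}^nu^k$ and $\tilde d^n:=\frac1n\sum_{k=1}^nd^k$ satisfy*

$$
\mathbb E\|D\tilde u^n-\tilde d^n\|^2\le\frac{16V_0}{n^2},\qquad
\mathbb E\big|g(\tilde u^n)+\Phi(\tilde d^n)-p^*\big|\le\frac{V_0+4\|\hat b\|\sqrt{V_0}}{\gamma n}.
$$

**Proof:** Now (12) holds for all $k\ge0$. Hence $\sum_{k\ge1}\mathbb E\ell_k\le V_0$ and, by (11), $\mathbb E\|z^k\|^2\le4V_0$. The first bound follows from $D\tilde u^n-\tilde d^n=(z^n-z^0)/n$. By convexity,

$$
0\le L(\tilde u^n,\tilde d^n,\hat b)-\gamma p^*\le\frac1n\sum_{k=1}^n\ell_k .
$$

Together with the first bound, this gives the second. ∎

### 2.5 Sharpness of the threshold

In the following examples $g=0$, $K=0$, and $\Phi$ is the indicator function of $\{0\}$. Thus $(0,0)$ is a KKT pair. In both examples $B=I$, so all assumptions of Theorems 1 and 2 hold except the one on $\tau$.

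**Theorem 3** *Let $m\ge2$.*

*i) Let $1\le\tau\le2(m-1)$, $H_1=H_2=\mathbb R^m$, $D=I$, $u^0=d^0=0$ and $b^0=(1,\dots,1)$. Then $\mathbb E\|Du^k-d^k\|^2$ does not tend to zero. It grows exponentially if $\tau<2(m-1)$.*

*ii) Let $m-1<\tau<2(m-1)$. There are infinite-dimensional separable spaces, an injective operator $D$ with $B=I$, and starting values such that $(u^k,b^k)$ is almost surely unbounded.*

**Proof:** i) In each iteration the first block is never drawn with probability

$$
\rho:=\mathbb E\big(1-\tfrac1m\big)^T=\frac q{1+q},
$$

independently of the past. In that case $(u_1,b_1)$ is mapped to $(u_1,b_1+u_1)$, and otherwise to $(-b_1,0)$. The vector $(\mathbb Eu_1^2,\mathbb Eu_1b_1,\mathbb Eb_1^2)^{\mathsf T}$ starts at $(0,0,1)^{\mathsf T}$ and is multiplied in each iteration by the primitive nonnegative matrix

$$
\begin{pmatrix}\rho&0&1-\rho\\ \rho&\rho&0\\ \rho&2\rho&\rho\end{pmatrix}.
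$$

This matrix maps $(1,q,1)^{\mathsf T}$ to $(1,q,2q)^{\mathsf T}$. Its Perron root $\lambda$ therefore equals $1$ for $q=\frac12$ and exceeds $1$ for $q>\frac12$. By the Perron–Frobenius theorem, $\lambda^{-k}\mathbb E(u_1^k)^2$ has a positive limit. Since $Du^k-d^k=u^k$, the claim follows.

ii) See Appendix. ∎

## 3 Application to image restoration

Consider images on an $n\times n$ grid with $n\ge2$ and $N=n^2$ pixels. Let $D$ be the forward difference gradient with Neumann boundary conditions. Then

$$
(D^*Du)_j=n_ju_j-\sum_{l\sim j}u_l,
$$

where the sum runs over the $n_j$ neighbours of pixel $j$. Let $g(u)=\sum_j\varphi_j(u_j)$ with proper, convex, lower semicontinuous $\varphi_j$. If $\Phi(D\,\cdot)$ is a multiple of the isotropic or anisotropic total variation, then $\varphi_j(t)=\frac12(t-f_j)^2$ gives the Rudin–Osher–Fatemi model and $\varphi_j(t)=|t-f_j|$ gives the $L_1$-TV model.

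Colour the pixels like a checkerboard. Pixels of the same colour are not coupled in $F_k$, which leads to the following method.

**Algorithm II (Randomized Red-Black Split Bregman)**

Initialization: $u^0\in\operatorname{dom}g$ and arbitrary $d^0,b^0$. For $k=0,1,\dots$ set $w:=u^k$, choose a colour by a fair coin, and proceed as follows.

1. For all pixels $j$ of the current colour, set
$$
w_j:=\operatorname{prox}_{\gamma\varphi_j/n_j}\Big(\frac1{n_j}\Big(\sum_{l\sim j}w_l+\big(D^*(d^k-b^k)\big)_j\Big)\Big).
$$
2. With probability $\frac12$, switch the colour and return to step 1.
3. Set $u^{k+1}:=w$ and compute $d^{k+1},b^{k+1}$ by (2) and (3).

Step 1 is executed twice on average. The expected work per iteration is therefore that of the one-sweep method of Goldstein and Osher.

**Corollary 2** *Let $\Phi$ be real-valued and convex, and let $(P)$ have a solution, not necessarily unique. For every $\gamma>0$, the images $u^k$ of Algorithm II converge almost surely to a solution of $(P)$. For the Rudin–Osher–Fatemi model, moreover, $\sum_k\mathbb E\|u^k-\hat u\|^2<\infty$.*

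**Proof:** Since $\Phi$ is continuous, (A1) holds. Take the two colours as blocks and $K=0$. Then $B=\operatorname{diag}(n_j)$ is coercive, and step 1 is the exact block minimization.

In Algorithm I with $m=2$, drawing the same block twice in a row changes nothing. After a block step, the probability of stopping before the other block is drawn is

$$
\frac{1/\tau}{1/\tau+(1-1/\tau)/2}=\frac2{\tau+1}.
$$

So Algorithm II has the same law as Algorithm I with $\tau=3>2(m-1)$, and Theorem 2 a) applies. For the last claim, write the quadratic data term in the form (4) with $K=I$ and use Theorem 1 i). ∎

**Remark 2** The same proof allows any stopping probability in $(0,\frac23)$, that is, any average number of sweeps above $\frac34$. For deblurring, where $K$ couples pixels of the same colour, one may take single pixels as blocks and $\tau=2N$.

## 4 Conclusions

For data terms of the form (4), the exact solve in the alternating split Bregman algorithm can be replaced by a geometric number of random block minimizations. Under (A1) and (A2), a mean above $2(m-1)$ suffices for every penalty. If $B$ is coercive, the primal iterates converge weakly almost surely without any uniqueness assumption. The threshold is exact for mean square convergence of the residual, and it cannot be lowered for almost sure weak convergence in Hilbert spaces.

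The proof uses both the independent choice of blocks and the geometric stopping rule. It does not cover cyclic sweeps or a fixed number of inner steps. We have also not determined the threshold for almost sure convergence in finite dimensions, which may be smaller than $2(m-1)$.

## Appendix: Proof of Theorem 3 ii)

Here $\frac12<q<1$, $g=0$, $\Phi$ is the indicator function of $\{0\}$, and $d^0=0$. Thus $d^k=0$ for all $k$, and the state is $\xi^k:=(u^k,b^k)$. We first bound the probability of a large excursion from below, uniformly in $D$.

**Lemma 2** *There are $\beta\in(0,2)$ and $c_0>0$, depending only on $m$ and $\tau$, with the following property. For every invertible $D\in\mathbb R^{m\times m}$ with unit columns $D_1,\dots,D_m$, every $\xi^0$ and every $R>0$,*

$$
\mathbb P\big(\|\xi^k\|\ge R\text{ for some }k\big)\ge c_0\min\{1,\|\xi^0\|/R\}^\beta .
$$

**Proof:** The positive constants $c,C,c_1,C_1$ below depend only on $m$ and $\tau$.

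1\. Put $e^k:=b^k+Du^k$ and $a_k^2:=\|Du^k\|^2+\|D^*e^k\|^2$. Since $\|D\|^2\le m$, we have $a_k\le C\|\xi^k\|$.

A step on block $i$ subtracts $D_i^*(b^k+Dw)$ from $w_i$. It thereby applies the orthogonal projection $I-D_iD_i^*$ to $b^k+Dw$. Each such projection moves $e^k$ by at most $a_k$. By induction,

$$
\|b^k+Dw^t-e^k\|\le ta_k,\qquad\|w^t-w^{t-1}\|\le ta_k .
$$

If $T$ is the number of inner steps, it follows that

$$
\|\xi^{k+1}-\xi^k\|\le3T^2a_k. \tag{19}
$$

2\. Take the KKT pair $(0,0)$. Since $\Gamma=0$ and $d^k=0$, the inequalities (9), (10), (14) and (15) are equalities. The term $(1-\sigma)^nc_n$ in (10) tends to zero, because the inner iterates grow at most polynomially. Hence

$$
\mathbb E_kV_{k+1}=V_k+\big(q-\tfrac12\big)\mathbb E_k\|Du^{k+1}\|^2,
$$

where

$$
V_k=\tfrac{1-q}2\|b^k\|^2+\tfrac q2\|e^k\|^2+\tfrac12\|u^k\|_S^2 .
$$

As $0<q<1$ and $m\|u\|^2=\tau\|u\|_S^2+\|Du\|^2$, the quantity $V_k$ lies between $c\|\xi^k\|^2$ and $C\|\xi^k\|^2$. Choose $\varepsilon\in(0,q-\frac12)$, depending only on $m$ and $\tau$, so small that the same is true of

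$$
Y_k:=V_k-\varepsilon\|Du^k\|^2 .
$$

Then

$$
\mathbb E_kY_{k+1}-Y_k=\big(q-\tfrac12-\varepsilon\big)\mathbb E_k\|Du^{k+1}\|^2+\varepsilon\|Du^k\|^2 .
$$

With probability $1/(\tau m)$, the inner loop consists of a single step on block $i$, and then $Du^{k+1}=Du^k-D_iD_i^*e^k$. Therefore

$$
|D_i^*e^k|^2\le2\|Du^k\|^2+2\tau m\,\mathbb E_k\|Du^{k+1}\|^2 .
$$

Also, (19) gives $|Y_{k+1}-Y_k|\le CT^4a_k\sqrt{Y_k}$, and $T$ has finite moments of all orders. We conclude that

$$
\mathbb E_k(Y_{k+1}-Y_k)\ge c_1a_k^2,\qquad\mathbb E_k(Y_{k+1}-Y_k)^2\le C_1a_k^2Y_k. \tag{20}
$$

3\. For $\alpha\in(0,1)$ and $s\ge0$, concavity of $s^{1-\alpha}$ gives

$$
s^\alpha\ge\frac{s}{1+(1-\alpha)(s-1)}\ge1+\alpha(s-1)-(1-\alpha)(s-1)^2. \tag{21}
$$

Let $M\ge2$ and $\eta>Y_0$, and put $Z_k:=\min\{Y_k,M\eta\}^\alpha$. Suppose that $0<Y_k<\eta$. If $Y_{k+1}>M\eta$, then $Y_{k+1}>MY_k$ and $Y_{k+1}\le2(Y_{k+1}-Y_k)$. So in all cases

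$$
Y_{k+1}^\alpha-Z_{k+1}\le4(MY_k)^{\alpha-2}(Y_{k+1}-Y_k)^2 .
$$

Using (21) with $s=Y_{k+1}/Y_k$, and then (20), we obtain

$$
\mathbb E_kZ_{k+1}-Z_k\ge\big(\alpha c_1-(1-\alpha)C_1-4M^{\alpha-2}C_1\big)\,Y_k^{\alpha-1}a_k^2 .
$$

Fix $\alpha$ so close to $1$, and $M$ so large, that the bracket is positive. These choices do not depend on $D$.

Since $D$ is invertible, $a_k^2$ is a positive definite quadratic form in $\xi^k$. Hence there is $c_D>0$ such that

$$
\mathbb E_kZ_{k+1}-Z_k\ge c_DY_k^\alpha\qquad\text{whenever }Y_k<\eta .
$$

This also holds if $Y_k=0$, since the state then remains zero.

4\. Let $\nu$ be the first $k$ with $Y_k\ge\eta$. The stopped process $Z_{\min\{k,\nu\}}$ is a submartingale bounded by $(M\eta)^\alpha$, and $\mathbb E\sum_{k<\nu}Y_k^\alpha<\infty$. Thus $Z_k\to0$ almost surely on $\{\nu=\infty\}$. Bounded convergence gives

$$
Y_0^\alpha\le(M\eta)^\alpha\,\mathbb P(\nu<\infty).
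$$

If $\|\xi^0\|<R$, take $\eta=CR^2$ with $C$ such that $Y_k\le C\|\xi^k\|^2$. The claim follows with $\beta=2\alpha$. For $\|\xi^0\|\ge R$ it is trivial. ∎

**Proof of Theorem 3 ii):** We combine infinitely many systems from Lemma 2 that become active at different times. The argument is in the spirit of Stein (1961).

Let $X_i=\ell_2$ and $H_2=\ell_2(\mathbb N;\mathbb R^m)$. Let $D$ act on the $j$-th entries of $u_1,\dots,u_m$ by an invertible matrix $D^{[j]}$ with unit columns. Then $D$ is bounded and injective, and $B=I$. Algorithm I runs on all components $\xi_{[j]}^k$ in parallel, with the same random choices.

Put

$$
\varepsilon_j:=j^{-1/\beta},\qquad R_j:=(\log(j+2))^{1/\beta}.
$$

Start component $j$ at $u=0$, $b=\varepsilon_j\mathbf e_2$, where $\mathbf e_1,\mathbf e_2$ are the first two unit vectors of $\mathbb R^m$. This defines an element of $H_1\times H_2$, because $\beta<2$.

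We choose the matrices and times $0=k_1<k_2<\dots$ recursively. For the singular matrix whose columns all equal $\mathbf e_1$, the starting value of component $j$ is a fixed point. For fixed random choices, the state at time $k_j$ depends continuously on the matrix. We can therefore choose an invertible $D^{[j]}$ with unit columns so close to this singular matrix that

$$
\mathbb P\big(\|\xi_{[j]}^{k_j}\|<\varepsilon_j/2\big)\le2^{-j}. \tag{22}
$$

Let $E_j'$ be the event that $\|\xi_{[j]}^k\|\ge R_j$ for some $k\ge k_j$. Let $E_j$ be the same event with $k_j\le k\le k_{j+1}$, where $k_{j+1}>k_j$ is chosen so large that $\mathbb P(E_j'\setminus E_j)\le2^{-j}$.

Denote by $\mathcal F_j$ the $\sigma$-algebra generated by the first $k_j$ iterations. By (22) and the Borel–Cantelli lemma, almost surely $\|\xi_{[j]}^{k_j}\|\ge\varepsilon_j/2$ for all large $j$. Lemma 2, applied from time $k_j$ on, then gives

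$$
\mathbb P(E_j'\mid\mathcal F_j)\ge\frac{c_0\,2^{-\beta}}{j\log(j+2)}
$$

for all large $j$. These lower bounds have a divergent sum, whereas $\sum_j\mathbb P(E_j'\setminus E_j\mid\mathcal F_j)$ has finite expectation. Hence $\sum_j\mathbb P(E_j\mid\mathcal F_j)=\infty$ almost surely.

Since $E_j\in\mathcal F_{j+1}$, Lévy's conditional Borel–Cantelli lemma shows that almost surely infinitely many $E_j$ occur. As $R_j\to\infty$, the sequence $(u^k,b^k)$ is almost surely unbounded. ∎
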